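\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks[1]

\begin{document}

\title{A Short Proof of the Third-Order Error Bound for Input-Affine Differential Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

This paper concerns the differential inclusion
\[
 \dot x\in f(x)+\sum_{i=1}^m g_i(x)\,[-V_i,V_i],\qquad x(0)=x_0,
\]
where $f,g_1,\dots,g_m$ are $C^2$ vector fields on $\mathbb{R}^n$ and $V_i>0$. Its solutions are the trajectories of
\begin{equation}\label{sys}
 \dot x=f(x)+\sum_{i=1}^m g_i(x)\,v_i(t),\qquad x(0)=x_0,
\end{equation}
for measurable inputs with $|v_i|\le V_i$; see \cite{AC}. We call such inputs \emph{admissible}. They may stand for controls or for noise. To verify the system, one needs a set which is certain to contain the \emph{reachable set}, formed by all the possible values $x(t)$.

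Gonzalez \v{Z}ivanovi\'c and Collins \cite{ZC} compute such sets by replacing $v$, on each time step of length $h$, by a bounded input $w$ with finitely many parameters. Their main result, \cite[Theorem 18]{ZC}, has two halves. The first is an \emph{estimate}: if $m(m+3)/2$ specified integrals of $v$ and $w$ agree, then the error after one step is $O(h^3)$. The second is \emph{existence}: such a $w$ can be found, and it needs at least $(m+3)/2$ parameters per component. In \cite{ZC} the estimate comes from splitting the error into twelve terms, three of which are then integrated by parts again. The same derivation appears in the later paper \cite{ZCGBV}. Existence is argued by comparing the numbers of equations and unknowns. Since some of the equations are quadratic, this does not prove that they can be solved.

A shorter route to the estimate is known. It follows from the remainder bound for the Chen--Fliess expansion \cite{Fl,GK,BLM}, of which \cite[Lemma 5]{FV} is the form closest to ours. The known tools for existence are heavier. Friz and Victoir \cite[Section 2]{FV} obtain a path of controlled length with given iterated integrals from Chow's theorem, the existence of geodesics and the equivalence of homogeneous norms. Am\'endola, Friz and Sturmfels \cite[Theorem 3.3]{AFS} pass from piecewise linear to polynomial paths by an induction involving Cauchy determinants. Brockett \cite{Br} and Murray and Sastry \cite{MS} steer driftless systems with sinusoids. In these constructions every coordinate of the path is free, so further work is needed for \eqref{sys}, where the coefficient of $f$ must remain equal to one. Krastanov and Veliov \cite{KV} give second-order schemes for two non-commuting controlled fields, by parametrising the reachable set of Brockett's integrator.

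We prove both halves using the product rule and the orthogonality of the Legendre polynomials $P_k$. The estimate is the Chen--Fliess argument written as a single differentiation, and we claim no new idea there. The simplification over the known arguments is that existence reduces to one formula. For $h=V_i=1$ it reads
\[
 w_i=\ell_i+P_{3i}+\sum_{j=1}^m a_{ij}\,P_{3j+1}/\gamma_{3j},
\]
where $\ell_i$ is the affine part of $v_i$ and the $\gamma_k$ are constants. The quadratic equations become $a_{ij}-a_{ji}=A_{ij}$ with known right-hand sides. The formula also gives a uniform bound on $w$, and it uses the least possible number of parameters. The idea of giving each input its own oscillation comes from steering with sinusoids \cite{Br,MS}. The property of $P_k$ that we use is familiar from Kuznetsov's expansion of the L\'evy area, and separating off the affine part is also customary in that subject; see \cite[(1.12), (1.13)]{FH}.

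One clause of \cite[Theorem 18]{ZC} has to be corrected. It gives $\lceil (m+1)/2\rceil$ as the minimal degree of polynomial inputs. This is a valid lower bound, but it is not sufficient for any $m\ge2$. We show that the minimal degree is $2\lfloor m/2\rfloor+1$.

Section \ref{Prel} collects the facts we need, and Section \ref{Scheme} recalls the approximation problem. Section \ref{IAS} contains the proof of the main theorem. Section \ref{Impr}, on which that proof does not depend, determines the minimal degree and recovers the explicit error formulas of \cite{ZC} for affine $w$. We close with a discussion in Section \ref{Disc}.

\section{Preliminaries}\label{Prel}

Vectors carry the maximum norm, and linear and bilinear maps carry the induced norms. An integral without limits is taken over $[0,h]$. For integrable real functions $p,q$, put
\[
 \hat p(t)=\int_0^t p,\qquad \check p(t)=\int_t^h p,\qquad I(p,q)=\int p\,\hat q=\int \check p\,q .
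\]
Both expressions for $I(p,q)$ are the integral of $p(t)q(s)$ over the triangle $0\le s\le t\le h$. This triangle and its mirror image fill the square, so
\begin{equation}\label{sym}
 I(p,q)+I(q,p)=\int p\,\int q .
\end{equation}

Now take $h=1$, and let $P_0=1$, $P_1=2t-1$, $P_2,\dots$ be the Legendre polynomials on $[0,1]$. Each is orthogonal to all polynomials of lower degree, and $\hat P_k$ has degree exactly $k+1$. Hence $I(P_l,P_k)$ is zero for $l\ge k+2$ and nonzero for $l=k+1$. By \eqref{sym}, $I(P_k,P_l)=-I(P_l,P_k)$ unless $k=l=0$. So \emph{the only nonzero values of $I(P_l,P_k)$ are}
\begin{equation}\label{leg}
 I(P_0,P_0)=\tfrac12,\qquad I(P_{k+1},P_k)=-I(P_k,P_{k+1})=:\gamma_k\ne0 .
\end{equation}
(In fact $1/\gamma_k=2(2k+1)(2k+3)$, but the proofs do not use this.)

The next fact is needed only in Section \ref{Aff}. Let $\lambda(Q)=\lim_{s\downarrow0}(\|\mathrm{Id}+sQ\|-1)/s$ be the logarithmic norm of a matrix $Q$. It is convex in $Q$, and $\lambda(Q)\ge-\|Q\|$. If $Q(t)$ is continuous with $\lambda(Q(t))\le\Lambda$, and $b(t)$ is measurable with $\|b(t)\|\le\delta$, then the solution of $\dot e=Qe+b$, $e(0)=0$, satisfies
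\begin{equation}\label{log}
 \|e(t)\|\le\delta\int_0^t\exp(\Lambda s)\,ds ;
\end{equation}
see \cite[Section I.10]{HNW}.

\section{Approximation Scheme}\label{Scheme}

Since the vector fields do not depend on time, we may take the time step to be $[0,h]$. We compare \eqref{sys} with
\begin{equation}\label{aux}
 \dot y=f(y)+\sum_{i=1}^m g_i(y)\,w_i(t),\qquad y(0)=x_0 .
\end{equation}
A family $W$ of inputs has \emph{local error} at most $\epsilon$ if, for each admissible $v$, some $w\in W$ gives $\|x(h)-y(h)\|\le\epsilon$. The points $y(h)$, enlarged by $[-\epsilon,\epsilon]^n$, then cover the reachable set at time $h$.

The conditions imposed on $w$ in \cite{ZC} are
\begin{subequations}\label{match}
\begin{align}
 \int(v_i-w_i)\,dt=\int(t-h/2)(v_i-w_i)\,dt&=0, && 1\le i\le m,\label{lin}\\
 \int(v_i\hat v_j-w_i\hat w_j)\,dt&=0, && 1\le j<i\le m.\label{quad}
\end{align}
\end{subequations}
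As there, $w$ need not be admissible. We require $|w_i|\le rV_i$ with $r$ independent of $h$ and $v$. Such a bound is implicit in \cite[Theorem 18]{ZC}, and Remark \ref{need} shows that the estimate fails if it is dropped.

\section{Input-Affine Systems}\label{IAS}

Write $g_0=f$ and $v_0=w_0=V_0=1$. Sums without a range run over $0,\dots,m$. Following \cite{ZC}, we fix a compact box $B$ which contains $x(t)$ and $y(t)$ for $0\le t\le h$. For given $r$, any box with $x_0$ in its interior will do for all small $h$. Choose constants such that on $B$
\[
 \|g_i\|\le K_i,\qquad \|Dg_i\|\le L_i,\qquad \|D^2g_i\|\le H_i ,
\]
and put $(K,L,H)=(K_0,L_0,H_0)$ and $(K',L',H')=\sum_{i=1}^m V_i\,(K_i,L_i,H_i)$. The vector field $G_{ij}=Dg_i\,g_j$ has Lipschitz constant $M_{ij}=H_iK_j+L_iL_j$ on $B$. Finally, let
\[
 M(r)=(H+rH')(K+rK')+(L+rL')^2,\quad\text{so that}\quad M(1)=\sum_{i,j}V_iV_jM_{ij}.
\]

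\subsection{Error derivation}

The derivative of $\check v_i$ is $-v_i$, and $\dot x=\sum_j v_jg_j(x)$. The product rule therefore gives, almost everywhere,
\[
 \frac{d}{dt}\Bigl(x+\sum_i\check v_i\,g_i(x)\Bigr)=\sum_{i,j}\check v_i\,v_j\,G_{ij}(x).
\]
The function in brackets is absolutely continuous and $\check v_i(h)=0$, so
\begin{equation}\label{id}
 x(h)=x_0+\sum_i g_i(x_0)\int v_i+\sum_{i,j}\int\check v_i\,v_j\,G_{ij}(x)\,dt .
\end{equation}
Replace $G_{ij}(x)$ by $G_{ij}(x_0)$. Since $\|x(t)-x_0\|\le(K+K')t$ and $|\check v_iv_j|\le V_iV_j(h-t)$, and since $\int t(h-t)\,dt=h^3/6$, we get
\begin{equation}\label{rem}
 \Bigl\|x(h)-x_0-\sum_i g_i(x_0)\int v_i-\sum_{i,j}G_{ij}(x_0)\,I(v_i,v_j)\Bigr\|\le\frac{h^3}{6}(K+K')M(1).
\end{equation}

\subsection{Local error of $O(h^3)$}

\begin{theorem}\label{main}
Suppose that
\begin{itemize}
 \item $f,g_1,\dots,g_m$ are $C^2$ and $v$ is admissible,
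 \item $w$ is measurable, satisfies \eqref{match}, and has $|w_i|\le rV_i$ for $1\le i\le m$,
 \item the solutions of \eqref{sys} and \eqref{aux} stay in $B$ on $[0,h]$.
\end{itemize}
Then
\begin{equation}\label{bound}
 \|x(h)-y(h)\|\le\frac{h^3}{6}\Bigl((K+K')M(1)+(K+rK')M(r)\Bigr).
\end{equation}

Moreover, there is a family of polynomial inputs which contains a solution of \eqref{match} for every admissible $v$, and for which $r$ depends only on $m$. It has $m(m+3)/2$ parameters, all in $[-2,2]$, and each $w_i$ involves at most $\lceil(m+3)/2\rceil$ of them.

No family with fewer parameters contains a solution of \eqref{match} for every admissible $v$, if the parametrisation is locally Lipschitz into $L^1$. In particular, $p$ parameters per component require $p\ge(m+3)/2$.
\end{theorem}

\begin{proof}
\emph{The estimate.} Since $\hat v_0=\hat w_0=t$, conditions \eqref{match} say that $\int v_i=\int w_i$ for all $i$, and that $I(v_i,v_j)=I(w_i,w_j)$ for $0\le j<i$. By \eqref{sym}, the last equality holds for all $i,j$. So the expression subtracted from $x(h)$ in \eqref{rem} is the same for $v$ and for $w$. Apply \eqref{rem} to both, with $rV_1,\dots,rV_m$ as the bounds for $w$, and add. This gives \eqref{bound}.

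\emph{Existence.} Conditions \eqref{match} are unaffected by rescaling time or the individual inputs, so take $h=V_i=1$. Let $\ell_i=\alpha_i+\beta_iP_1$ be the orthogonal projection of $v_i$ onto the affine functions in $L^2[0,1]$, and set
\begin{equation}\label{w}
 w_i=\ell_i+P_{3i}+\sum_{j=1}^m a_{ij}\,P_{3j+1}/\gamma_{3j},\qquad 1\le i\le m .
\end{equation}
The terms added to $\ell_i$ are orthogonal to $1$ and $t$, so \eqref{lin} holds. The degrees which occur lie in the blocks $\{0,1\},\{3,4\},\{6,7\},\dots$, and by \eqref{leg} the form $I$ vanishes between different blocks. Within the blocks, \eqref{leg} gives
\begin{equation}\label{area}
 I(w_i,w_j)=I(\ell_i,\ell_j)+a_{ij}-a_{ji}.
\end{equation}
Thus \eqref{quad} reads
\begin{equation}\label{A}
 a_{ij}-a_{ji}=A_{ij},\qquad\text{where}\quad A_{ij}=I(v_i,v_j)-I(\ell_i,\ell_j).
\end{equation}
Put $a_{ii}=0$. For $j<i$, take $(a_{ij},a_{ji})=(A_{ij},0)$ if $i-j$ is odd, and $(0,-A_{ij})$ if it is even. This solves \eqref{A} with one parameter for each pair. Together with the $\alpha_i$ and $\beta_i$ there are $m(m+3)/2$ parameters, of which $w_i$ involves $2+\lfloor i/2\rfloor+\lfloor(m-i)/2\rfloor\le\lceil(m+3)/2\rceil$. They lie in $[-2,2]$, because $\alpha_i^2+\beta_i^2/3=\|\ell_i\|_2^2\le1$ and $|I(p,q)|\le\|p\|_2\|q\|_2$. Hence \eqref{w} is bounded in terms of $m$ alone.

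\emph{The number of parameters.} Let $S(v)\in\mathbb{R}^{m(m+3)/2}$ list the integrals of $v$ which occur in \eqref{match}. By \eqref{area}, every point of the unit cube is $S(w)$ for some $w$ of the form \eqref{w}, with parameters in a fixed bounded set. Multiplying these inputs by a small $\varepsilon>0$ makes them admissible, and multiplies each coordinate of $S$ by $\varepsilon$ or $\varepsilon^2$. So the values of $S$ on admissible inputs cover a box of positive volume. But $S$ is locally Lipschitz on $L^1$, and a locally Lipschitz image of a subset of a Euclidean space of lower dimension has volume zero.
\end{proof}

\begin{remark}\label{need}
Consider $\dot x_1=v$, $\dot x_2=x_1^2$, starting at the origin, with $v=0$ and $w(t)=h^{-1/2}P_2(t/h)$. Conditions \eqref{match} hold and both solutions stay bounded, yet $y_2(h)-x_2(h)=h^2\int_0^1\hat P_2^2$. So \eqref{match} alone, without a bound on $w$, does not give an error of $O(h^3)$.
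\end{remark}

\section{Improvements and Generalizations}\label{Impr}

We now turn to the degree of $w$, to the constants for affine $w$, and to higher orders.

\subsection{Polynomials of minimal degree}

For two inputs, \cite[Theorem 18 and Table 1]{ZC} give degree two. This is too small.

\begin{example}
Let $h=V_1=V_2=1$ and $v=(P_2,P_3)$. If $w_1,w_2$ have degree at most two and satisfy \eqref{lin}, both are multiples of $P_2$. Then $I(w_2,w_1)=0$, whereas $I(v_2,v_1)=\gamma_2\ne0$.
\end{example}

The obstruction in general is a rank condition, of the kind studied in \cite[Example 3.2 and Theorem 3.4]{AFS}. The use of the normal form of a skew-symmetric matrix in such problems goes back to \cite{Br}.

\begin{theorem}\label{deg}
Let $s=\lfloor m/2\rfloor$.
\begin{itemize}
 \item For every admissible $v$, conditions \eqref{match} have a polynomial solution of degree at most $2s+1$ with $|w_i|\le rV_i$, where $r$ depends only on $m$.
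 \item For some admissible $v$ they have no polynomial solution of degree at most $2s$. There is also a system \eqref{sys} for which, for every fixed $r$, the polynomials of degree at most $2s$ with $|w_i|\le rV_i$ do not have local error $o(h^2)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $h=V_i=1$, and write $w=\sum_{k=0}^{2s+1}c_kP_k$ with $c_k\in\mathbb{R}^m$. Condition \eqref{lin} means $c_0+c_1P_1=\ell$. The $m\times m$ matrix $A$ of \eqref{A} is skew-symmetric by \eqref{sym}. With $a\wedge b=ab^T-ba^T$, the values \eqref{leg} turn \eqref{quad} into
\begin{equation}\label{wedge}
 A=\sum_{k=1}^{2s}\gamma_k\,c_{k+1}\wedge c_k
  =\sum_{l=1}^{s}\bigl(\gamma_{2l}c_{2l+1}-\gamma_{2l-1}c_{2l-1}\bigr)\wedge c_{2l}.
\end{equation}
By the orthogonal normal form, $A=\sum_{l=1}^s b_l\wedge e_l$, where the $e_l$ are Euclidean unit vectors and the Euclidean length of each $b_l$ is at most the spectral norm of $A$. Set $c_{2l}=e_l$ and, successively, $c_{2l+1}=(b_l+\gamma_{2l-1}c_{2l-1})/\gamma_{2l}$. This solves \eqref{wedge} with coefficients bounded in terms of $m$.

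For the second claim with $m=1$, take $v=P_1$; no constant satisfies \eqref{lin}. For $m\ge2$, take for $v$ a small multiple of \eqref{w}, with $\ell=0$ and with $(a_{ij}-a_{ji})$ of rank $2s$. Then $A$ has rank $2s$ by \eqref{area}. A solution of degree at most $2s$ would have $c_1=c_{2s+1}=0$. By \eqref{wedge}, the columns of $A$ would lie in the span of the $2s-1$ vectors $c_2,\dots,c_{2s}$, which is impossible.

Finally, keep this $v$ on $[0,1]$ and drive the system
\[
 \dot\xi_i=u_i,\qquad \dot\eta_{ij}=u_i\,\xi_j\qquad(0\le i,j\le m,\ u_0=1)
\]
from the origin with $u_i(t)=V_iv_i(t/h)$. Its state at time $h$ consists of the numbers $hV_i\int_0^1v_i$ and $h^2V_iV_j\int_0^1v_i\hat v_j$. The polynomial inputs on $[0,1]$ of degree at most $2s$ and bounded by $r$ form a compact set, and none of them has all the same integrals as $v$. Hence the error is at least $ch^2$ for all $h\le1$, with $c>0$.
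\end{proof}

Table \ref{tab} compares the two degrees.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
Inputs $m$ & 1&2&3&4&5&6&10\\ \hline
Equations in \eqref{match}, and parameters in \eqref{w} & 2&5&9&14&20&27&65\\ \hline
Degree stated in \cite{ZC} & 1&2&2&3&3&4&6\\ \hline
Minimal degree & 1&3&3&5&5&7&11\\ \hline
\end{tabular}
\caption{Polynomial inputs for a local error of $O(h^3)$.}\label{tab}
\end{table}

\subsection{Error formulas for affine inputs}\label{Aff}

For affine $w$, the paper \cite{ZC} gives explicit bounds which, unlike \eqref{bound}, tend to zero with the $V_i$. These also follow from \eqref{id}. Let $\lambda(Df)\le\Lambda$ on $B$, and put
\begin{gather*}
 \theta=1-hL/2-hL',\qquad \varphi=\int_0^1\exp(\Lambda hs)\,ds,\\
 C=\tfrac78K'\Bigl((H+4H')(K+\tfrac52K')+L^2+\tfrac92LL'+5L'^2\Bigr).
\end{gather*}

\begin{theorem}\label{aff}
Suppose that
\begin{itemize}
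 \item $f,g_1,\dots,g_m$ are $C^2$ and $v$ is admissible,
 \item the $w_i$ are affine and satisfy \eqref{lin}, and both solutions stay in $B$.
\end{itemize}
Then
\begin{equation}\label{gen}
 \theta\,\|x(h)-y(h)\|\le h^3C\varphi+h^2L'\bigl(\tfrac{19}{12}K+2K'\bigr).
\end{equation}
If $m=1$, then also
\begin{equation}\label{one}
 \theta\,\|x(h)-y(h)\|\le h^3C\varphi+\tfrac7{24}h^3K\bigl(H'K+2LL'+2L'^2\bigr).
\end{equation}
\end{theorem}

Term by term, \eqref{gen} implies the formula of \cite[Theorem 14]{ZC}. With $L'=H'=0$ it implies the formula for additive noise in \cite[Corollary 16]{ZC}. Likewise \eqref{one} implies that of \cite[Corollary 17]{ZC}.

\begin{proof}
We may assume $\theta>0$. Let $\psi=\max(1,\varphi)$. Since $\varphi\ge1+\Lambda h/2\ge1-hL/2\ge\theta$ and $\theta\le1$, we have $\theta\psi\le\varphi$.

Let $\|\cdot\|_2$ denote the root mean square on $[0,h]$. As $w_i$ is the orthogonal projection of $v_i$, both $\|w_i\|_2$ and $\|v_i-w_i\|_2$ are at most $V_i$. Also $|w_i|\le2V_i$, because $|\alpha|+|\beta|\le2(\alpha^2+\beta^2/3)^{1/2}$. Apply \eqref{log} to $e=x-y$, with $Q=\int_0^1Df(y+se)\,ds$ and $\delta=3K'$. It gives $\|e(t)\|\le3K'\psi t$.

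Next put
\[
 d_{ij}=\check v_iv_j-\check w_iw_j=\check v_i(v_j-w_j)+(\check v_i-\check w_i)w_j .
\]
Each of the last two terms has root mean square at most $hV_iV_j$. The first vanishes for $j=0$ and the second for $i=0$. Hence $\sum M_{ij}\|d_{ij}\|_2\le hN$, where
\[
 N=(H+2H')K'+H'K+2LL'+2L'^2 .
\]
Subtracting \eqref{id} for $y$ from \eqref{id} for $x$, and writing $y_*=y(h/2)$, we find
\begin{align*}
 e(h)={}&\sum_{i,j}\int\bigl(G_{ij}(x)-G_{ij}(y)\bigr)\check v_iv_j\\
 &+\sum_{i,j}\int\bigl(G_{ij}(y)-G_{ij}(y_*)\bigr)d_{ij}+\sum_{i,j}G_{ij}(y_*)\int d_{ij}.
\end{align*}
The first sum has norm at most $\frac12h^3K'M(1)\psi$. The second has norm at most $\frac7{24}h^3(K+2K')N$, by the Cauchy--Schwarz inequality and $\|t-h/2\|_2=h/\sqrt{12}<7h/24$. In the third, \eqref{lin} and \eqref{sym} give $\int d_{ij}=0$ if $i=0$, $j=0$ or $i=j$. So this sum vanishes for $m=1$, and in general has norm at most $2h^2L'K'$. Expanding,
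\[
 \tfrac12K'M(1)+\tfrac7{24}(K+2K')N=C_0+\tfrac7{24}K(H'K+2LL'+2L'^2),
\]
where
\[
 C_0=K'\Bigl(\tfrac{19}{24}HK+\tfrac{13}{12}HK'+\tfrac53H'(K+K')+\tfrac12L^2+\tfrac{13}6LL'+\tfrac53L'^2\Bigr)\le C .
\]
Since $\psi\ge1$ and $\theta\psi\le\varphi$, this proves \eqref{one}.

For \eqref{gen}, combine the terms with $j=0$ in the second and third sums, and bound them by $\sum_{i\ge1}\int\|G_{i0}(y)\|\,|d_{i0}|\le h^2L'K$. This removes $H'K+LL'$ from $N$. The cubic term which remains besides $h^3C\psi$ is $\frac7{24}h^3KL'(L+2L')$, and this is at most $\frac7{12}h^2KL'$ because $\theta>0$. Adding the bounds and multiplying by $\theta$ gives \eqref{gen}.
\end{proof}

\subsection{Higher order local error}

The same differentiation yields the classical Chen--Fliess estimate of any order $q\ge1$, for $C^q$ vector fields. For words $\sigma$ in the letters $0,\dots,m$, define
\[
 G_\emptyset(z)=z,\quad G_{\sigma j}=DG_\sigma\,g_j,\qquad J_\emptyset=1,\quad J_{\sigma j}(t)=\int_t^hJ_\sigma v_j .
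\]
The derivative of $\sum_{|\sigma|<q}J_\sigma G_\sigma(x)$ telescopes to $\sum_{|\sigma|=q-1}\sum_jJ_\sigma v_jG_{\sigma j}(x)$. Integrating, and replacing $G_{\sigma j}(x)$ by $G_{\sigma j}(x_0)$, gives
\[
 x(h)=\sum_{|\sigma|\le q}J_\sigma(0)\,G_\sigma(x_0)+O(h^{q+1}).
\]
So the local error is $O(h^{q+1})$ if $w$ is bounded uniformly in $h$ and has the same iterated integrals $J_\sigma(0)$ as $v$ for $|\sigma|\le q$. We do not construct such inputs for $q>2$.

\section{Concluding Remarks}\label{Disc}

For input-affine systems with $C^2$ fields, the third-order theorem of \cite{ZC} rests on two identities. Identity \eqref{id} shows which integrals of the input determine the state up to $O(h^3)$. Identity \eqref{area} shows how to prescribe them independently, with one parameter each. The number of parameters predicted in \cite{ZC} is correct, although the polynomial degree has to be about twice as large as stated there.

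The family \eqref{w} was chosen to make the proof short. Its bound $r$ is large, since already $1/\gamma_3=126$, and we make no claim about its numerical efficiency. For computation it would be useful to find families which keep the linear equations \eqref{A} and have a small $r$.

\end{document}
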